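\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,esint}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Ball}{\mathbb B}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\Qcal}{\mathcal Q}
\newcommand{\Rcal}{\mathcal R}
\newcommand{\tri}{\mathfrak b}
\newcommand{\yy}{\mathbf y}
\newcommand{\dd}{\,\mathrm d}
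\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Tail}{Tail}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Com}{Com}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Sharp Closure Rates for the Euler Correlation Hierarchy:\\
Rare Events, Polynomial Kernels, and Residual Certification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A time-dependent law on velocity fields is a statistical solution of incompressible Euler when its correlations obey
an infinite hierarchy of identities. Armegioiu recently proposed certifying generative solvers through the residuals of
these identities, and showed by compactness that vanishing residuals identify limits as statistical solutions. We find
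the optimal quantitative form of this statement on the torus in dimensions $d=2,3$.

Consider laws on the unit ball of $L^2$ with structure-function exponent $s\in(0,1)$, initially and on time average.
If the first $k$ identities hold, the law is within time-integrated Wasserstein distance $Ck^{-s/(d+s)}$ of a statistical
solution with the same initial law. That solution lives in a fixed larger ball and need not satisfy an energy inequality.
Conversely, we construct a time-independent law on smooth fields that satisfies the first $k$ identities exactly and is
at distance at least $ck^{-s/(d+s)}$ from every statistical solution in that ball. If all identities hold up to a
normalized residual $\delta$, the worst-case distance is of exact order $(\log(1/\delta))^{-s/(d+s)}$. For Kolmogorov
scaling in three dimensions the exponent is $1/10$. Under a mean energy inequality we also prove a stability estimate,
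with the same rate, around classical ensembles with bounded velocity gradient and spectral tails of order $s$. This
estimate is sharp for every $s\ge1$.
\end{abstract}

\section{Introduction}

A turbulent velocity field is described in practice by a few of its correlations, and the Euler equations tie the
correlation of order $j$ to the correlation of order $j+1$. A closure model, or a test of a learned sampler, can use only
finitely many of these relations, and only with finite precision. We ask how much such partial information says about
the law itself.

\paragraph{What is missing in the identification theorem.}
Armegioiu~\cite{Arm26} certifies a generative solver in two steps. First, a drift regression loss bounds the resolved
residuals of the hierarchy at every level \cite[Proposition~10.2]{Arm26}. Second, suppose that the residuals vanish along
a uniformly time-regular sequence of laws with bounded support and a common structure-function modulus. Then every limit in
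\[
d_T(\mu,\nu)=\int_0^T W_1(\mu_t,\nu_t)\dd t
\]
is a statistical solution in the sense of Lanthaler, Mishra and Par\'es-Pulido (LM)~\cite{LMP21}; see
\cite[Theorem~9.6]{Arm26}. The second step is a compactness argument. It does not say how many levels must be tested, or
how small the residuals must be, to reach a given accuracy.

\paragraph{One exponent answers both questions.}
Suppose that velocity increments over distance $r$ have root-mean-square size $O(r^s)$, where $0<s<1$. Discarding the
modes above frequency $K$ then costs $O(K^{-s})$. We show that the number of levels needed, in the worst case, to place a
law within $K^{-s}$ of a statistical solution is
\[
k\asymp K^{d+s}.
\]
If instead all levels are tested up to an error $\delta$, one needs $\log(1/\delta)\asymp K^{d+s}$. For $d=3$ and
$s=1/3$, accuracy $\epsilon$ thus requires of order $\epsilon^{-10}$ levels.

\paragraph{Why the exponent contains $d+s$.}
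The factor $K^d$ counts degrees of freedom: a sparse set of configurations of $K^d$ vortices can imitate independent
vortices up to order $cK^d$. The additional factor $K^s$ comes from rare events. Typical fluctuations at frequency $K$
have size $K^{-s}$, but a mean-square bound also permits fluctuations of size one with tiny probability. These can
be used to adjust all further moments up to order $cK^{d+s}$.

\paragraph{Scope and reference dynamics.}
We work on the torus, in dimensions $2$ and $3$, with mean-zero fields in the unit ball of $L^2$. For rough data there
is no distinguished evolution, so we measure the distance to the set of LM statistical solutions. This is the set that
appears in \cite[Theorem~9.6]{Arm26}, and its definition contains no energy inequality. Our lower bound therefore also
applies to any admissible subclass. The solution in our upper bound for rough laws is built by convex integration and is
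not claimed to satisfy an energy inequality. The comparison with classical evolutions is a separate theorem.

\paragraph{Contributions.}
\begin{enumerate}[label=\textbf{(\Roman*)},leftmargin=2.8em]
\item \textbf{A lower bound against all boundedly supported statistical solutions (Section~\ref{sec:lower}).}
For every $s>0$ and all large $k$, Theorem~\ref{thm:lower} gives a time-independent law with spectral tails
$O(K^{-s})$. It satisfies the first $k$ identities exactly and all others up to $e^{-k/2}$. Its time-integrated $W_2$
distance from every statistical solution with bounded support is at least $ck^{-s/(d+s)}$, whatever the initial law of
that solution. The same holds in $d_T$, with a constant depending on the support radius.

\item \textbf{A matching upper bound for rough laws (Sections~\ref{sec:lift}--\ref{sec:rough}).}
For $0<s<1$, Theorem~\ref{thm:rough} turns $k$ identities into a statistical solution with the same initial law at
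distance $O(k^{-s/(d+s)})$. No strain bound is assumed, and no factor exponential in time appears.
Corollary~\ref{cor:sharp} records the two-sided rates in $k$ and $\delta$.

\item \textbf{Stability around classical ensembles (Section~\ref{sec:classical}).}
Theorem~\ref{thm:classical} compares a law satisfying $k$ identities and the mean energy inequality with an ensemble of
classical solutions having bounded gradient and spectral tails $O(K^{-s})$. The error is controlled by the initial
mismatch plus $k^{-s/(d+s)}$. For $s\ge1$ this second term cannot be improved. The example showing this has an initial
mismatch that is superpolynomially small, but need not be zero.
\end{enumerate}

\subsection{Motivation and related work}

The hierarchy is the inviscid Friedman--Keller chain~\cite{VF88}. Its formulation through correlation measures is
developed in \cite{FLM17,FW18,LMP21}. Fursikov and Emanuilov~\cite{FE94} obtained convergence rates for a particular
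closure of the Navier--Stokes chain at positive viscosity. Henrion, Infusino, Kuhlmann and Vinnikov~\cite{HIKV23} prove
convergence of an infinite-dimensional moment relaxation for evolution equations under uniqueness assumptions.
Rates for moment relaxations on finite-dimensional state spaces are studied in \cite{STL24}. The static question of
how closely $k$ moments determine a law in fixed dimension is treated in \cite{KV17,MMRS24}. We know of no earlier
rate, upper or lower, for the distance between the truncated Euler hierarchy and its statistical solutions.

Several ingredients are borrowed. The lower bound carries compactly supported steady flows~\cite{Gav19} in a locally
constant shear, as in \cite{CF13,EPT23}. It also uses almost $k$-wise independent sets~\cite{AGM03} and the duality between
moment matching and polynomial approximation~\cite{LNS99}. The upper bound starts from the positive polynomial kernels
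of Newman and Shapiro~\cite{NS64}; see also \cite{FF21}. It ends with convex integration~\cite{DS10,Wie11}, in the spirit
of the approximation of measure-valued solutions in \cite{SW12}. The step connecting these two is to let the noise of the
kernel be advected by the fluid. This leaves the law of the noise unchanged and makes the resulting stress quadratically
small.

\section{The setting: laws, residuals, and quoted results}
\label{sec:setting}

This section defines the class of laws and the size of a residual, and states the main results that we quote.

\subsection{Basic notation}

Let $d\in\{2,3\}$ and $D=\R^d/\Z^d$. Write $\|\cdot\|$ for the $L^2$ norm, and for mean-zero $f$ put
$\|f\|_{-1}^2=\sum_{m\ne0}|m|^{-2}|\widehat f(m)|^2$. Matrices carry the Frobenius norm. Let $H$ be the space of real,
mean-zero, divergence-free $L^2$ fields, and $\Ball_M$ its closed ball of radius $M$. A \emph{test field} is a smooth element
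of $H$. Let $P_{\le K}$ and $P_{>K}$ be the sharp Fourier projections, and set $H_K=P_{\le K}H$. Define
\[
\tri(a,f,g)=\int_D(a\cdot\nabla f)\cdot g\dd x,\qquad \ip{B(u)}{\phi}=\tri(u,\phi,u).
\]
For divergence-free $a$ the form $\tri$ is antisymmetric in $f,g$. A \emph{weak solution} is a weakly continuous curve in
$H$ with $\ip{u(t)-u(0)}\phi=\int_0^t\ip{B(u(t'))}\phi\dd t'$ for all test fields. For a cylindrical function
$\Phi(u)=f(\ip u{\phi_1},\dots,\ip u{\phi_j})$ put $\Lcal\Phi(u)=\ip{B(u)}{\nabla\Phi(u)}$.

Wasserstein distances are taken with respect to $\|\cdot\|$. Besides $d_T$ we use
\[
d_{T,2}(\mu,\nu)=\Big(\int_0^TW_2(\mu_t,\nu_t)^2\dd t\Big)^{1/2},\qquad\text{so that}\quad d_T\le\sqrt T\,d_{T,2}.
\]
Unless stated otherwise, constants $c,C$ depend only on $d$ and on the parameters $s,A$ below.

\subsection{Law curves and hierarchy residuals}

A \emph{law curve on $\Ball_M$} is a measurable family $(\mu_t)_{0\le t<T}$ of probability measures on $\Ball_M$, with
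initial law $\mu_0$. As in \cite{Arm26}, write $\Tail_K(\rho)^2=\int\|P_{>K}u\|^2\dd\rho(u)$.

\begin{definition}[Laws of exponent $s$]
Fix $s,A>0$. The class $\Acal_s$ consists of the law curves on $\Ball_1$ such that
\[
\Tail_K(\mu_0)\le AK^{-s},\qquad \frac1T\int_0^T\Tail_K(\mu_t)^2\dd t\le A^2K^{-2s}\qquad\text{for all }K\ge1.
\]
\end{definition}

For $s<1$ this is equivalent, up to constants, to an $O(r^s)$ bound on the root-mean-square increments, initially and on
time average.

\begin{definition}[Residual at level $j$]
For a law curve $\mu$ put
\begin{gather*}
\Res_t(\Phi)=\int\Phi\dd\mu_t-\int\Phi\dd\mu_0-\int_0^t\!\!\int\Lcal\Phi\dd\mu_{t'}\dd t',\\
r_j(\mu)=\frac1j\,\sup_{\|\phi_i\|\le1}\ \esssup_{0<t<T}\Big|\Res_t\Big(\prod_{i=1}^j\ip{\cdot}{\phi_i}\Big)\Big|,
\end{gather*}
where the $\phi_i$ are test fields. The \emph{$j$th identity} is the statement $r_j(\mu)=0$.
\end{definition}

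A \emph{statistical solution}~\cite{LMP21} satisfies all identities and is time-regular. The latter means that $\mu_t$ and
$\mu_{t'}$ admit measurable couplings with mean displacement $O(|t-t'|)$ in some negative Sobolev norm. The laws of a random
weak solution with values in $\Ball_M$ form a statistical solution: the identities follow from the product rule, and
the paths are uniformly Lipschitz in $H^{-3}$.

\begin{remark}[Normalization]
In \cite{LMP21,Arm26} the test fields depend on time. Letting a time cutoff tend to $\mathbf 1_{[0,t]}$ gives the form
above, and for bounded support the two forms of the identities are equivalent by density. On $\Ball_1$, the conclusion of
\cite[Proposition~10.2]{Arm26} bounds every $r_j$, restricted to resolved tests, by
$(T\Lcal_{\mathrm{drift}})^{1/2}$, where $\Lcal_{\mathrm{drift}}$ is the drift loss. This is the reason for the factor
$1/j$. Our upper bounds use only tests in $H_K$ with $K=k^{1/(d+s)}$.
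\end{remark}

\subsection{Three quoted results}

\noindent\textbf{(1) V.~Markov's coefficient inequality} \cite{Riv90}. If $p$ is a real polynomial of degree at most $k$, then
\begin{equation}\label{eq:markov}
|p^{(j)}(0)|\le k^j\max_{[-1,1]}|p|\qquad(j\ge0).
\end{equation}

\noindent\textbf{(2) Superposition} \cite[Theorem~8.2.1]{AGS08}. Suppose that a narrowly continuous curve of probability
measures on $\R^N$ solves the continuity equation with a bounded Borel velocity. Then it is the curve of marginals of a
random integral curve of that velocity.

\smallskip
\noindent\textbf{(3) Convex integration.} Call $(v,F)$ a \emph{flux pair} if $v(t)\in H$, $F$ is a symmetric matrix field, and
\[
\frac{\mathrm d}{\mathrm dt}\ip v\phi=\int_DF:\nabla\phi\dd x\qquad\text{for all test fields }\phi.
\]

\begin{theorem}[Subsolution criterion]\label{thm:CI}
Let $(\bar v,\bar F)$ be a flux pair that is smooth on $(0,\infty)\times D$, and let $e$ be continuous there. Assume that
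$(\bar v,\bar F,e)$ is bounded and continuous from $[0,\infty)$ to $H\times L^1\times L^1$, and that
\[
e>\tr\bar F+d\,\lambda_{\max}(\bar v\otimes\bar v-\bar F)\qquad\text{on }(0,\infty)\times D.
\]
Then there are weak solutions $u^l$ on $[0,T]$ with $u^l(0)=\bar v(0)$ such that, for every $t\in(0,T]$, we have
$|u^l(t)|^2=e(t)$ a.e.\ and $u^l(t)\rightharpoonup\bar v(t)$ as $l\to\infty$.
\end{theorem}

This is \cite[Proposition~3.3]{DS10} in the periodic form of \cite[Theorem~2]{Wie11}, applied to the trace-free part of
$\bar F$. The weak approximation is part of the Baire argument in \cite[Section~4.1]{DS10}: the solutions are residual,
hence dense, in a complete space of weakly continuous curves that contains $\bar v$.

\section{Lower bound: frozen laws that satisfy $k$ identities}
\label{sec:lower}

This section constructs the example. An array of small vortices with random signs lies in a uniform stream. The Euler flow
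shifts the array, whereas our law stays fixed. We choose the signs so that the shift is invisible to moments of order at most
$k$, and visible to one non-polynomial observable. Fix $s,A,\Lambda>0$. In this section constants may also depend on $\Lambda$.

\subsection{Travelling vortex arrays}

\begin{lemma}[A vortex and a detector]\label{lem:blocks}
There is a steady Euler flow $V$ with $\|V\|_{L^2}=1$ whose velocity and pressure lie in $C_c^\infty((0,1)^d)$. There are also
$\beta>0$ and a divergence-free $\varphi\in C_c^\infty((0,2)\times(0,1)^{d-1})$ such that
\[
g(\theta):=\int_{\R^d}V(x-\theta e_1)\cdot\varphi(x)\dd x
\]
equals $e^{\beta\theta}$ on $[0,1]$ and vanishes outside $(-1,2)$.
\end{lemma}

\begin{proof}
For $d=2$ take a radial vortex, and for $d=3$ take Gavrilov's smooth compactly supported steady flow~\cite{Gav19}. Rescale
it into a ball inside the cube. The pressure is constant outside this ball, and we normalize it to vanish there.

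Some component $\omega=\partial_pV_q-\partial_qV_p$ of the vorticity is nonzero, since otherwise $V$ would be harmonic. The
real-analytic function $\zeta\mapsto\int\omega\,e^{\zeta\cdot x}\dd x$ is therefore nonzero at some $\zeta\in\R^d$ with
$\beta:=\zeta_1>0$. Choose $\psi\in C_c^\infty((0,2)\times(0,1)^{d-1})$ equal to $e^{\zeta\cdot x}$ on the supports of
$V(\cdot-\theta e_1)$, $0\le\theta\le1$. With $\varphi=e_p\partial_q\psi-e_q\partial_p\psi$, integration by parts gives
$g(\theta)=e^{\beta\theta}\int\omega\,e^{\zeta\cdot x}\dd x$ on $[0,1]$. Divide $\varphi$ by this integral.
\end{proof}

Fix a smooth, $1$-periodic, mean-zero function $h$ with $|h|\le2$ and $h=1$ on $[0,1/2]$. Let $c_0\in(0,1/8]$ be a small
constant, chosen in the proof of Theorem~\ref{thm:lower}. For a large even integer $n$ put
\[
I=(\Z/n\Z)^{d-1}\times\{0,\dots,n/2-1\},\qquad L=|I|=n^d/2,\qquad a=c_0n^{-s}.
\]
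For $z\in\R^I$ and $\theta\in\R$ define, after periodization,
\[
u_{z,\theta}(x)=c_0h(x_d)e_1+\sum_{i\in I}z_i\,n^{d/2}V(nx-i-\theta e_1).
\]
The fields multiplying the $z_i$ are orthonormal. They have disjoint supports inside the strip where $h=1$. Hence
$t\mapsto u_{z,\theta+c_0nt}$ is a smooth Euler solution, and
\begin{equation}\label{eq:travel}
B(u_{z,\theta})=c_0n\,\partial_\theta u_{z,\theta},\qquad u_{z,\theta+1}=u_{\tau z,\theta},\qquad\text{where }(\tau z)_i=z_{i-e_1}.
\end{equation}
For a compactly supported probability measure $\alpha$ on $\R^I$, let $\rho[\alpha]$ be the law of $u_{z,\theta}$ when
$z\sim\alpha$ and $\theta$ is independent and uniform on $[0,1]$. Integrating \eqref{eq:travel} in $\theta$ gives
\begin{equation}\label{eq:boundary}
\int\Lcal\Phi\dd\rho[\alpha]=c_0n\int\big[\Phi(u_{\tau z,0})-\Phi(u_{z,0})\big]\dd\alpha(z).
\end{equation}
So the constant curve $\rho[\alpha]$ satisfies the first $k$ identities whenever $\alpha$ and $\tau_\#\alpha$ have the same
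moments up to order $k$.

\subsection{Sparse signs and rare events}

Let $\Qcal=\{\pm L^{-1/2}\}^I$, a set of unit vectors, and fix
\[
\epsilon_0=\frac{\min\{1,\beta\}}{9\max\{\|g\|_\infty,\|g'\|_\infty\}}.
\]

\begin{lemma}[A sparse set that imitates the cube]\label{lem:code}
There is $\gamma\in(0,1)$ such that for all large even $n$ some nonempty $\Ccal\subset\Qcal$ has the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item For $z,z'\in\Ccal$ and $|l|\le1$ we have $|z\cdot\tau^lz'|\le\epsilon_0$, unless $l=0$ and $z=z'$.
\item For every polynomial $Q$ of degree at most $\gamma L$, the averages of $Q$ over $\Ccal$ and over $\Qcal$ differ by at
most $e^{-\gamma L}\max_\Qcal|Q|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Sample $S=\lceil e^{\epsilon_0^2L/32}\rceil$ independent uniform points of $\Qcal$. For two different samples,
$z\cdot\tau^lz'$ is an average of $L$ independent signs. In $z\cdot\tau^{\pm1}z$ the signs become independent once one term
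is deleted from each cycle of $\tau$, which changes the value by at most $1/n\le\epsilon_0/2$. By Hoeffding's inequality,
(i) fails with probability at most $6S^2e^{-\epsilon_0^2L/8}$, which tends to zero. In particular, the samples are distinct
with probability tending to one.

On $\Qcal$, the polynomial $Q$ is a combination of Walsh characters of degree at most $\gamma L$, and the squares of its
coefficients sum to at most $\max_\Qcal|Q|^2$. There are at most $(e/\gamma)^{\gamma L}$ such characters. The empirical mean
of each nonconstant character has second moment $1/S$. Choose $\gamma$ with
$\gamma\log(e/\gamma)+3\gamma\le\epsilon_0^2/32$. With probability at least $1-e^{-\gamma L}$, the squares of these
empirical means then sum to at most $e^{-2\gamma L}$. Cauchy--Schwarz gives (ii).
\end{proof}

Let $\alpha_0$ be the uniform measure on $a\Ccal$, and put $q_n=7ne^{-\gamma L}$.

\begin{lemma}[Rare events adjust moments up to order $L/a$]\label{lem:rare}
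Suppose that
\begin{equation}\label{eq:nk}
4e^2ka\le\gamma L.
\end{equation}
Then there is a probability measure $\alpha\ge(1-q_n)\alpha_0$ on $\{|z|\le1/4\}$ such that $\alpha$ and $\tau_\#\alpha$ have
the same moments up to order $k$.
\end{lemma}

\begin{proof}
Let $\alpha_1$ be uniform on $a\Qcal$. Let $P$ be a polynomial of degree at most $k$ with $|P|\le1$ on $\{|z|\le1/4\}$, and
let $P_j$ be its homogeneous parts. Apply \eqref{eq:markov} on lines through the origin. For $|z|=a$ and $j>\gamma L$,
\[
|P_j(z)|\le\frac{(4ka)^j}{j!}\le\Big(\frac{4eka}{j}\Big)^j\le e^{-j}.
\]
Thus $Q=\sum_{j\le\gamma L}P_j$ satisfies $|P-Q|\le2e^{-\gamma L}$ and $|Q|\le3$ on $a\Qcal$. Lemma~\ref{lem:code}(ii) gives
\[
\Big|\int P\dd(\alpha_0-\alpha_1)\Big|\le7e^{-\gamma L}.
\]
By the Hahn--Banach and Riesz theorems, there is a signed measure $\varsigma^+-\varsigma^-$ on $\{|z|\le1/4\}$, of total
variation at most $7e^{-\gamma L}$, with the same moments up to order $k$ as $\alpha_0-\alpha_1$. Hence the positive measures
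\[
\alpha_0+\varsigma^-+\sum_{l=1}^{n-1}\tau^l_\#\varsigma^+
\qquad\text{and}\qquad
\alpha_1+\sum_{l=0}^{n-1}\tau^l_\#\varsigma^+
\]
have the same moments up to order $k$. The second is $\tau$-invariant. The first has mass between $1$ and $1+q_n$, and we
take $\alpha$ to be its normalization.
\end{proof}

\subsection{Statistical solutions cannot stay near the frozen arrays}

Let $\Gamma=\{u_{az,\theta}:z\in\Ccal,\ 0\le\theta\le1\}$ and $\Delta(u)=\dist(u,\Gamma)$.

\begin{lemma}[Escape from $\Gamma$]\label{lem:escape}
If $n$ is large enough, depending also on $T$, then every statistical solution $\nu$ on any ball $\Ball_M$ satisfies
\[
\int_0^T\!\!\int(\Delta+\Delta^2)\dd\nu_t\dd t\ge cTa.
\]
Neither $c$ nor the threshold for $n$ depends on $M$.
\end{lemma}

\begin{proof}
\step{Step 1: linear detectors.}
For $z\in\Ccal$ put $\phi_z(x)=n^{-1}\sum_iz_in^{d/2}\varphi(nx-i)$. Since $|z_i|n^{d/2}=\sqrt2$,
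\[
\|\nabla\phi_z\|_\infty\le C,\qquad\|\phi_z\|\le C/n.
\]
The shear is orthogonal to $\phi_z$, because $\varphi$ has mean zero and $\phi_z$ is supported in the strip. For
$\theta\in[0,1]$, equation \eqref{eq:travel} therefore gives
\[
\ip{u_{az,\theta}}{\phi_{z'}}=\frac an\,g_{z,z'}(\theta),\qquad
\ip{B(u_{az,\theta})}{\phi_{z'}}=c_0a\,g_{z,z'}'(\theta),
\]
where $g_{z,z'}(\theta)=\sum_{|l|\le1}g(\theta+l)\,z\cdot\tau^lz'$. By Lemma~\ref{lem:code}(i) and the choice of $\epsilon_0$,
on $[0,1]$ we have
\begin{equation}\label{eq:gap}
g_{z,z}\ge\tfrac23,\qquad g'_{z,z}\ge\tfrac23\beta,\qquad\text{and}\qquad
|g_{z,z'}|\le\tfrac13,\qquad|g'_{z,z'}|\le\tfrac13\beta\quad\text{if }z'\ne z.
\end{equation}

\step{Step 2: an observable that increases near $\Gamma$.}
For a large number $\lambda$, depending on $n$, put
\[
\Phi(u)=\frac1\lambda\log\sum_{z\in\Ccal}e^{\lambda\ip u{\phi_z}}.
\]
Then $\nabla\Phi(u)=\sum_zp_z(u)\phi_z$, where the probability weights $p_z(u)$ are proportional to
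$e^{\lambda\ip u{\phi_z}}$. Given $u$, let $u_{az,\theta}$ be a nearest point of $\Gamma$ and write $\Delta=\Delta(u)$.
Since $\|u_{az,\theta}\|\le1$ and the gradients $\nabla\phi_{z'}$ are uniformly bounded,
\[
\Lcal\Phi(u)\ge c_0a\sum_{z'}p_{z'}(u)g'_{z,z'}(\theta)-C(\Delta+\Delta^2).
\]
Suppose that $\Delta\le c_1a$ with $c_1$ small. By \eqref{eq:gap}, $\ip u{\phi_z}$ exceeds every other $\ip u{\phi_{z'}}$ by
at least $a/(6n)$. For large $\lambda$ this forces $p_z(u)\ge2/3$, so the sum above is at least $\beta/3$. If instead
$\Delta>c_1a$, the sum is at least $-\beta/3$ and $a\le\Delta/c_1$. In both cases we obtain the first inequality in
\begin{equation}\label{eq:lyap}
\Lcal\Phi\ge ca-C(\Delta+\Delta^2),\qquad|\Phi|\le\frac Cn(a+\Delta).
\end{equation}
The second follows from Step~1 once $\lambda^{-1}\log|\Ccal|\le a/n$.

\step{Step 3: integrate along $\nu$.}
The observable $\Phi$ is a smooth function of finitely many linear functionals, which are bounded on $\Ball_M$. Approximate
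this function by polynomials in $C^1$ on a cube. The hierarchy then gives, for a.e.\ $t_1<t_2$,
\[
\int\Phi\dd\nu_{t_2}-\int\Phi\dd\nu_{t_1}=\int_{t_1}^{t_2}\!\!\int\Lcal\Phi\dd\nu_t\dd t.
\]
Let $\mathcal I$ be the integral in the statement. Averaging over $t_1\in(0,T/3)$ and $t_2\in(2T/3,T)$, and using
\eqref{eq:lyap}, yields
\[
\tfrac13cTa-C\mathcal I\le\frac Cn\Big(a+\frac{\mathcal I}T\Big).
\]
The claim follows when $nT$ is large.
\end{proof}

\subsection{The lower bound}

\begin{theorem}[Lower bound for $k$ identities]\label{thm:lower}
Let $d\in\{2,3\}$ and $s,A,\Lambda,T>0$. For every sufficiently large $k$ there is a law $\rho$ on smooth fields in
$\Ball_{1/2}$, with $\Tail_K(\rho)\le AK^{-s}$ for all $K\ge1$, such that the constant curve $\mu_t=\rho$ has the following
properties.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item $r_j(\mu)=0$ for $j\le k$, and $r_j(\mu)\le e^{-k/2}$ for all $j$.
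\item For every $M\ge1$ and every statistical solution $\nu$ on $\Ball_M$, with any initial law,
\[
d_{T,2}(\mu,\nu)\ge c\sqrt T\,k^{-s/(d+s)},\qquad d_T(\mu,\nu)\ge\frac{cT}M\,k^{-s/(d+s)}.
\]
\item If $s\ge1$, there is a random smooth Euler solution $U$ in $\Ball_1$ with $\|\nabla U\|_\infty\le\Lambda$, whose laws
$\nu_t$ satisfy $\Tail_K(\nu_t)\le AK^{-s}$ for all $t$ and all $K\ge1$, and
\[
W_2(\rho,\nu_0)\le\exp\big(-ck^{d/(d+s)}\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\step{Step 1: the law and its tails.}
Let $n$ be the least even integer satisfying \eqref{eq:nk}. Then $n\asymp k^{1/(d+s)}$ and $a\asymp k^{-s/(d+s)}$. Put
$\rho=\rho[\alpha]$, with $\alpha$ from Lemma~\ref{lem:rare}. On its support, $\|u\|\le2c_0+1/4\le1/2$.

For an integer $\ell\ge s$, the derivatives of order $\ell$ of the vortex part of $u_{z,\theta}$ have $L^2$ norm at most
$Cn^\ell|z|$. Hence
\[
\|P_{>K}u_{z,\theta}\|\le Cc_0K^{-s}+C|z|\min\{1,(n/K)^\ell\}\le C(c_0+n^s|z|)K^{-s},
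\]
with $C$ independent of $c_0$. For large $n$ we have $\int|z|^2\dd\alpha\le a^2+q_n\le2a^2$, so
$\Tail_K(\rho)\le Cc_0K^{-s}$. This is at most $AK^{-s}$ if $c_0$ is small.

\step{Step 2: residuals.}
The first $k$ identities follow from \eqref{eq:boundary}. On the support of $\rho$ we have $\|u\|\le1/2$, and
$\|B(u)\|\le Cn$ by \eqref{eq:travel}. For $j>k$ this gives $r_j(\mu)\le CTn2^{-k}$, which is at most $e^{-k/2}$ for large $k$.

\step{Step 3: distance.}
The function $\Delta$ is $1$-Lipschitz, it is at most $1$ on the support of $\rho$, and $\rho(\Delta>0)\le q_n$. Therefore
\[
\int(\Delta+\Delta^2)\dd\nu_t\le W_1(\rho,\nu_t)+2W_2(\rho,\nu_t)^2+3q_n.
\]
Since $q_n=o(a)$, Lemma~\ref{lem:escape} gives $d_T+2d_{T,2}^2\ge cTa$. The first bound in (ii) follows from
$d_T\le\sqrt T\,d_{T,2}$ and $a\le1$. The second follows from $d_{T,2}^2\le2Md_T$.

\step{Step 4: the nearby classical ensemble.}
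Let $U(t)=u_{z,\theta+c_0nt}$ with $z\sim\alpha_0$ and $\theta$ uniform on $[0,1]$. Its tails were bounded in Step~1. If
$s\ge1$, then $\|\nabla U\|_\infty\le C(c_0+an)\le Cc_0$ with $C$ independent of $c_0$, and we take $c_0$ small enough to make
this at most $\Lambda$. Finally $\rho\ge(1-q_n)\nu_0$, so $W_2(\rho,\nu_0)^2\le q_n$.
\end{proof}

\begin{remark}[The example as a sampler]
The curve $\mu$ is the rollout of the sampler that returns its input. It has zero speed, it conserves the distribution of
the energy, and it satisfies the compactness hypotheses of \cite[Assumption~3.3]{Arm26} uniformly in $k$. Adding these
conditions therefore cannot improve the rate.
\end{remark}

\section{From $k$ identities to a path measure}
\label{sec:lift}

This section contains the construction shared by both upper bounds. The truncated hierarchy is not a continuity equation,
so it has no trajectories. It becomes one after the law is smoothed by a Markov kernel whose density is a polynomial of
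degree at most $k$ in the input. Throughout, $K\ge8$, $N=\dim H_K\asymp K^d$, and $k\ge N$.

\subsection{A polynomial Markov kernel}

Let $\mathbb S$ be the sphere of radius $2$ in $H_K\times\R$, with uniform probability measure $\mathrm dY$. The next lemma
is a form of the Newman--Shapiro estimate~\cite{NS64,FF21}. We include a proof to keep track of $N$.

\begin{lemma}[Concentrated positive kernel]\label{lem:kernel}
There is a polynomial $p\ge0$ of degree at most $k$, with $p\le2^{2k+1}$ on $[-1,1]$, such that for all $X\in\mathbb S$,
\[
\int p\big(\tfrac14\ip XY\big)\dd Y=1,\qquad
\sigma^2:=\int|X-Y|^2\,p\big(\tfrac14\ip XY\big)\dd Y\le\frac{CN^2}{k^2}.
\]
\end{lemma}

\begin{proof}
Under $\mathrm dY$, the variable $\zeta=\ip XY/4$ has the Gegenbauer weight with parameter $\lambda=(N-1)/2\ge1$. Its
orthonormal polynomials satisfy $\zeta Q_j=a_{j+1}Q_{j+1}+a_jQ_{j-1}$, where
\[
4a_j^2=1-\frac{\lambda(\lambda-1)}{(j+\lambda)(j+\lambda-1)}\le1,\qquad\text{so}\qquad 2a_j\ge4a_j^2\ge1-\frac{\lambda^2}{j^2}.
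\]
Put $m=\lfloor k/4\rfloor$ and $b_i=\sqrt{2/m}\,\sin(\pi i/m)$. Then $\sum_{i=1}^{m-1}b_i^2=1$ and
$\sum_{i=1}^{m-2}b_ib_{i+1}=\cos(\pi/m)$. Let $Q=\sum_{i=1}^{m-1}b_iQ_{m+i}$ and $p=Q^2$. We get $\int p\dd Y=1$ and
\[
\int\zeta\,p\dd Y=2\sum_{i=1}^{m-2}a_{m+i+1}b_ib_{i+1}\ge\Big(1-\frac{\lambda^2}{m^2}\Big)\cos\frac\pi m\ge1-\frac{CN^2}{k^2}.
\]
Since $|X-Y|^2=8(1-\zeta)$, this bounds $\sigma$.

The polynomials of degree at most $k$ on $\mathbb S$ form a rotation-invariant space of dimension at most $2^{N+k+1}$. On
the diagonal, its reproducing kernel equals its dimension. As $Q(\zeta)$ has unit $L^2$ norm, $p\le2^{N+k+1}\le2^{2k+1}$.
\end{proof}

For $u\in\Ball_1$ define two points of $\mathbb S$ and a probability density on $\mathbb S$ by
\[
X_\pm(u)=\Big(P_{\le K}u,\ \pm\sqrt{4-\|P_{\le K}u\|^2}\Big),\qquad
J(u,Y)=\frac12\sum_\pm p\big(\tfrac14\ip{X_\pm(u)}Y\big).
\]
Odd powers of the square root cancel, so $J(\cdot,Y)$ is a polynomial of degree at most $k$ in $P_{\le K}u$.

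\begin{lemma}[Residual of the kernel]\label{lem:resJ}
There is an absolute constant $C_1\ge2$ with the following property. If $\mu$ is a law curve on $\Ball_1$ with
$r_j(\mu)\le\delta$ for $j\le k$, then for a.e.\ $t$ and all $Y\in\mathbb S$,
\[
|\Res_t(J(\cdot,Y))|\le\eta:=C_1^k\delta.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:markov}, the absolute values of the coefficients of $p$ sum to at most $e^k2^{2k+1}$. Write $Y=(y,y_0)$. By the
binomial theorem, $J(\cdot,Y)$ is a combination of the functions $\ip u{y/2}^i\|P_{\le K}u\|^{2j}$ with $i+2j\le k$, and the
absolute values of the coefficients sum to at most $C^k$. Averaging over the unit sphere of $H_K$,
\[
\|P_{\le K}u\|^{2j}=\gamma_j\fint\ip u\phi^{2j}\dd\phi,\qquad
\gamma_j=\prod_{i=1}^j\frac{N+2i-2}{2i-1}\le\binom{N+j-1}j\le4^k.
\]
Thus $J(\cdot,Y)$ is a signed mixture, of total mass at most $C^k$, of products of at most $k$ linear functionals of norm at
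most one. Each product has residual at most $k\delta$. A single null set of times suffices, by continuity in the tests and
separability of $H_K$.
\end{proof}

\subsection{Advecting the noise}

\begin{proposition}[Path representation of the smoothed law]\label{prop:lift}
Let $\mu$ and $\eta$ be as in Lemma~\ref{lem:resJ}. For $t=0$ and a.e.\ $t$ there is a random triple
$(u,\kappa,\xi)\in\Ball_1\times[-2,2]\times H_K$, together with an exceptional event of probability $\eta/(1+\eta)$, whose
joint law is measurable in $t$. Write $\E_t$ for the expectation, and put
\[
w=\kappa u+\xi,\qquad y=P_{\le K}w.
\]
These objects have the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item $\|y\|\le2$ and $\|\xi\|\le4$. On the exceptional event, $u=0$ and $\kappa=1$. Conditionally on its complement, $u\sim\mu_t$.
\item Off the exceptional event, and conditionally on $u$,
\begin{gather*}
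\E w=(1-\sigma^2/8)u,\qquad\E|\kappa-1|^2\le\sigma^2,\qquad\E|\kappa-1|\le\sigma^2+\sigma N^{-1/2},\\
\E\ip\xi\phi^2\le\frac{2\sigma^2}N\|\phi\|^2\qquad\text{for all }\phi\in L^2.
\end{gather*}
\item Define $W\in H_K$ by $\ip W\phi=\tri(u,\phi,w)$ for $\phi\in H_K$. There is a random Lipschitz path $\yy$ in
$H_K\cap\Ball_2$ such that $\yy(t)$ has the law of $y$ under $\E_t$, and almost surely
\[
\dot\yy(t)=\E_t[W\mid y=\yy(t)]\qquad\text{for a.e.\ }t.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\step{Step 1: the smoothed law.}
Define
\[
\varrho_t(Y)=\frac1{1+\eta}\Big(\eta+\int J(u,Y)\dd\mu_0(u)+\int_0^t\!\!\int\Lcal J(u,Y)\dd\mu_{t'}(u)\dd t'\Big).
\]
This is Lipschitz in $t$, and it has integral one because $\int J\dd Y=1$. For $t=0$ and a.e.\ $t$,
\[
\varrho_t(Y)=\frac1{1+\eta}\int J(u,Y)\dd\mu_t(u)+\frac{\eta-\Res_t(J(\cdot,Y))}{1+\eta}.
\]
Both terms are nonnegative by Lemma~\ref{lem:resJ}. By continuity, $\varrho_t$ is a probability density for every $t$.

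Sample $Y=(y,y_0)$ according to this decomposition. In the first component, draw $u\sim\mu_t$ and a fair sign, let
$X=(X',X_0)=X_\pm(u)$, and draw $Y$ with density $p(\ip XY/4)$. Put
\[
\kappa=y_0/X_0,\qquad\xi=y-\kappa X'.
\]
The second component is the exceptional event, where we put $u=0$, $\kappa=1$ and $\xi=y$. In both cases
$y=P_{\le K}(\kappa u+\xi)$. Since $|X_0|\ge\sqrt3$, (i) holds.

\step{Step 2: moments.}
Given $X$, write $Y=\zeta X+Z$ with $Z=(Z',Z_0)\perp X$. Given $\zeta$, the vector $Z$ is uniform on a sphere in the
$N$-dimensional space $X^\perp$. Moreover $\E(1-\zeta)=\sigma^2/8$ and $\E|Z|^2\le\sigma^2$. So $Z$ has mean zero and
covariance at most $\sigma^2/N$ times the identity. The bounds in (ii) now follow from
\[
\kappa=\zeta+\frac{Z_0}{X_0},\qquad\xi=Z'-\frac{Z_0}{X_0}X',\qquad|\kappa-1|\le\frac{|Y-X|}{\sqrt3}.
\]

\step{Step 3: a continuity equation.}
Fix $u$ and the sign. Let $b=P_{\le K}B(u)\in H_K$. Define the skew-symmetric operator $\mathsf T$ on $H_K$ by
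$\ip{\mathsf Tf}\phi=\tri(u,\phi,f)$, and put
\[
\psi=\frac{b-\mathsf TX'}{X_0},\qquad\Omega(y,y_0)=\big(\mathsf Ty+y_0\psi,\ -\ip\psi y\big).
\]
Then $\Omega$ is skew-symmetric and $\Omega X=(b,-\ip b{X'}/X_0)$. This vector is the derivative of $X_\pm(u)$ in the
direction $b$. So the derivative of $p(\ip XY/4)$ in that direction is
\[
\tfrac14p'\big(\tfrac14\ip XY\big)\ip{\Omega X}Y=-\Omega Y\cdot\nabla_Y\,p\big(\tfrac14\ip XY\big).
\]
The vector field $\Omega Y$ generates rotations, so it is divergence-free on $\mathbb S$. Its $H_K$ component is
$\kappa b+\mathsf T\xi=W$. On the exceptional event $W=0$. Integrating by parts on $\mathbb S$, we obtain for $f\in C^1(H_K)$
\[
\frac{\mathrm d}{\mathrm dt}\int f(y)\varrho_t(Y)\dd Y=\E_t\ip{\nabla f(y)}W\qquad\text{for a.e.\ }t.
\]
Thus the law of $y$ solves the continuity equation with velocity $\E_t[W\mid y]$. Disintegration with respect to $(t,y)$
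gives a bounded Borel version of this velocity, and superposition gives (iii).
\end{proof}

We will use the following consequence of (i) and (ii):
\begin{equation}\label{eq:close}
\E_t\|\xi\|^2+\E_t\|w-u\|^2+W_2(\mu_t,\Law u)^2+\Big|\E_t\|w\|^2-\int\|\cdot\|^2\dd\mu_t\Big|\le C(\sigma^2+\eta).
\end{equation}
For the last term, expand $\|w\|^2=\|u\|^2+2\ip{w-u}u+\|w-u\|^2$ and use the formula for $\E w$.

At time zero we also define $u_0\sim\mu_0$. It equals $u$ off the exceptional event, and it is an independent sample of
$\mu_0$ on that event. We glue the time-zero variables to the path along $y=\yy(0)$.

\section{Identification with a rate: rough laws}
\label{sec:rough}

This section shows that the paths of Proposition~\ref{prop:lift} are close to exact weak solutions.

Fix a smooth radial function $\chi$ with $0\le\chi\le1$, equal to $1$ on $\{|m|\le1/2\}$ and supported in $\{|m|\le1\}$. Let
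$G=G_K$ be the Fourier multiplier $\chi(m/K)$. It is convolution on $\R^d$ with $\Theta_K=K^d\Theta(K\cdot)$, where $\Theta$
is a Schwartz function. In particular it is bounded on every $L^p$, uniformly in $K$. For a mean-zero vector field $f$ define
the symmetric matrix field $\Rcal f=(\nabla+\nabla^\top)(-\Delta)^{-1}f$. It satisfies
\[
\int_D\Rcal f:\nabla\phi\dd x=\ip f\phi\quad\text{for test fields }\phi,\qquad\|\Rcal f\|_{L^1}\le\|\Rcal f\|\le C\|f\|_{-1}.
\]

\subsection{From a small stress to a nearby weak solution}

\begin{lemma}[Correction with prescribed datum and bounded energy]\label{lem:shadow}
There is $M_0=M_0(d)\ge1$ with the following property. Let $u_0\in\Ball_1$, and let $(v,F)$ be a flux pair on $[0,T]$. Assume
that $v$ is Lipschitz with values in $H_K\cap\Ball_2$, and that $F$ is bounded and measurable with Fourier support in
$\{|m|\le K\}$. For every $\epsilon>0$ there is a weak solution $\widetilde u$ in $\Ball_{M_0}$ with $\widetilde u(0)=u_0$ and
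\begin{equation}\label{eq:shadow}
\int_0^T\|\widetilde u-v\|^2\dd t\le C\|u_0-v(0)\|_{-1}+C\int_0^T\|F-v\otimes v\|_{L^1}\dd t+\epsilon.
\end{equation}
If $(u_0,v,F)$ is random, then $\widetilde u$ can be chosen measurably.
\end{lemma}

\begin{proof}
Put $R(t)=\|F-v\otimes v\|_{L^1}$ and $\mathcal E=\int_0^TR\dd t$. Let $\epsilon'\in(0,1)$ be small.

\step{Step 1: make the flux bounded.}
We use a one-dimensional form of Lipschitz truncation~\cite{AF84}. If $\mathcal E>T$, set $(v_1,F_1)=(v(0),0)$. Otherwise
consider the maximal dyadic subintervals of $[0,T]$ on which the average of $R$ exceeds $1$. These averages are at most $2$,
the total length of the intervals is at most $\mathcal E$, and $R\le1$ a.e.\ outside them. On each interval replace $F$ by its
time average and $v$ by its affine interpolant, and call the result $(v_1,F_1)$.

In both cases $(v_1,F_1)$ is a flux pair with $v_1(0)=v(0)$, $\|v_1\|\le2$ and $\|F_1\|_{L^1}\le6$. It agrees with $(v,F)$
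outside a set of times of measure at most $\mathcal E$.

\step{Step 2: smooth in time.}
Extend $v_1$ by constants and $F_1$ by zero to all times, and mollify in time. For a short enough mollification, the resulting
smooth flux pair $(v_2,F_2)$ has the same bounds and satisfies
\[
\|v_2(0)-v(0)\|\le\epsilon',\qquad
\int_0^T\big(\|v_2-v\|^2+\|F_2-v_2\otimes v_2\|_{L^1}\big)\dd t\le C\mathcal E+\epsilon'.
\]

\step{Step 3: attach the initial datum.}
As in \cite{Wie11}, we use the Poisson semigroup. Put $f_0=u_0-v_2(0)$ and $t_0=\|f_0\|_{-1}$. Fix a smooth function
$\vartheta$ with $\vartheta(0)=1$ that vanishes on $[1,\infty)$. Let $f(t)=\vartheta(t/t_0)e^{-t|\nabla|}f_0$, with $f=0$ if
$f_0=0$. Then
\[
\|\Rcal\partial_tf\|\le C\big(t_0^{-1}\|f_0\|_{-1}+\|f_0\|\big)\le C.
\]
The flux pair $(\bar v,\bar F)=(v_2+f,\ F_2+\Rcal\partial_tf)$ has the regularity required in Theorem~\ref{thm:CI}. It
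satisfies $\bar v(0)=u_0$ and $\|\bar v\|+\|\bar F\|_{L^1}\le C$, and it equals $(v_2,F_2)$ for $t\ge t_0$.

\step{Step 4: convex integration.}
Apply Theorem~\ref{thm:CI} with $e=|\bar v|^2+2d\,|\bar F-\bar v\otimes\bar v|+\epsilon'$. The solutions $u^l$ stay in a ball
whose radius depends only on $d$. By weak convergence,
\[
\int_0^T\|u^l-\bar v\|^2\dd t\longrightarrow2d\int_0^T\|\bar F-\bar v\otimes\bar v\|_{L^1}\dd t+T\epsilon'.
\]
Together with Steps~2 and~3, this gives \eqref{eq:shadow} for small $\epsilon'$ and large $l$.

\step{Step 5: measurability.}
The weakly continuous curves in $\Ball_{M_0}$ form a Polish space. The weak solutions are a Borel subset, being defined by
countably many identities between Borel functions. The data $(u_0,v,F)$ lie in the Polish space
$\Ball_1\times C([0,T];H_K)\times L^1$, and the conclusion of the lemma is a Borel relation between the data and
$\widetilde u$. The Jankov--von Neumann theorem~\cite[Theorem~18.1]{Kec95} provides a universally measurable selection.
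\end{proof}

\subsection{The stress is quadratically small}

For $R\ge1$ put
\[
[u]_R^2=\sum_m\min\{1,|m|^2/R^2\}\,|\widehat u(m)|^2=\frac2{R^2}\int_0^Rr\,\|P_{>r}u\|^2\dd r.
\]
If $\mu\in\Acal_s$ with $s<1$, the second expression gives
\begin{equation}\label{eq:bracket}
\int_0^T\!\!\int[u]_R^2\dd\mu_t(u)\dd t\le CTR^{-2s}.
\end{equation}
With $\delta_hw=w(\cdot-h)-w$, the identity of Constantin, E and Titi~\cite{CET94} reads
\[
G(w\otimes w)-Gw\otimes Gw=\int\Theta_K(h)\,\delta_hw\otimes\delta_hw\dd h-(w-Gw)\otimes(w-Gw).
\]
By Parseval's identity it implies
\begin{equation}\label{eq:CET}
\|G(w\otimes w)-Gw\otimes Gw\|_{L^1}\le C[w]_K^2.
\end{equation}

For the rest of the paper, except in Proposition~\ref{prop:drift}, we choose
\begin{equation}\label{eq:choice}
K=k^{1/(d+s)},\qquad\varepsilon^2=K^{-2s}+\eta.
\end{equation}
For $k\ge k_0(d,s)$ we then have $K\ge8$ and $N\le k$, and Lemma~\ref{lem:kernel} gives $\sigma\le CK^{-s}$.

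\begin{lemma}[Stress of the smoothed paths]\label{lem:stress}
In the setting of Proposition~\ref{prop:lift}, assume that $\mu\in\Acal_s$ with $0<s<1$, and put $v=G\yy$. There is a random
$F$ such that $(v,F)$ is almost surely a flux pair as in Lemma~\ref{lem:shadow}, and
\[
\E\int_0^T\|F-v\otimes v\|_{L^1}\dd t\le CT\varepsilon^2,\qquad\E\|u_0-v(0)\|_{-1}\le C\varepsilon^2.
\]
\end{lemma}

\begin{proof}
\step{Step 1: a symmetric flux.}
Put
\[
\Sigma=\kappa\,u\otimes u+u\otimes\xi+\xi\otimes u,\qquad f=G(\xi\cdot\nabla u),\qquad\Fcal=G\Sigma+\Rcal f.
\]
For every test field $\phi$,
\[
\ip{GW}\phi=\tri(u,G\phi,\kappa u+\xi)=\int_D\Sigma:\nabla G\phi\dd x-\tri(\xi,G\phi,u)=\int_D\Fcal:\nabla\phi\dd x.
\]
Hence $F(t)=\E_t[\Fcal\mid y=\yy(t)]$ makes $(v,F)$ a flux pair of the required kind. Since $Gy=Gw$, Jensen's inequality
reduces the first claim to a bound on $\E_t\|\Fcal-Gw\otimes Gw\|_{L^1}$. We have
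$w\otimes w=\kappa\Sigma+\xi\otimes\xi$ and $\|\Sigma\|_{L^1}\le C$. So \eqref{eq:CET} gives
\begin{equation}\label{eq:four}
\|\Fcal-Gw\otimes Gw\|_{L^1}\le C\big(|\kappa-1|+\|\xi\|^2+[u]_K^2+\|f\|_{-1}\big).
\end{equation}
Note that $N^{-1/2}\le CK^{-s}$. By Proposition~\ref{prop:lift}(ii), \eqref{eq:close} and \eqref{eq:bracket}, the first
three terms contribute at most $CT\varepsilon^2$.

\step{Step 2: the term that is linear in the noise.}
We have
\[
\widehat f(m)=2\pi i\,\chi(m/K)\sum_q\big(\widehat\xi(m-q)\cdot q\big)\,\widehat u(q).
\]
Since $\xi$ is divergence-free, $\widehat\xi(m-q)\cdot q=\widehat\xi(m-q)\cdot m$. In each term use the shorter of $q$ and $m$.
This shows that each component of $\widehat f(m)/|m|$ is a linear functional of $\xi$ of norm at most $C[u]_{|m|}$. On the
exceptional event $f=0$. The covariance bound in Proposition~\ref{prop:lift}(ii) and \eqref{eq:bracket} therefore give
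\[
\int_0^T\E_t\|f\|_{-1}^2\dd t\le CT\,\frac{\sigma^2}N\sum_{0<|m|\le K}|m|^{-2s}\le CT\sigma^2K^{-2s},
\]
where we used $2s<d$. By Cauchy--Schwarz, the last term of \eqref{eq:four} contributes at most
$CT\sigma K^{-s}\le CT\varepsilon^2$.

\step{Step 3: the initial mismatch.}
The exceptional event contributes at most $C\eta$. Off that event,
\[
u_0-v(0)=(u-Gu)+(1-\kappa)Gu-G\xi.
\]
The first term has mean $\|\cdot\|_{-1}$ norm at most $CK^{-1}\Tail_{K/2}(\mu_0)\le CK^{-2s}$. The second is bounded as in
Step~1. For the third, the covariance bound gives a mean square of at most
$C\sigma^2N^{-1}\sum_{0<|m|\le K}|m|^{-2}\le C\sigma^2K^{-2s}$.
\end{proof}

\subsection{The upper bound and the sharp rates}

\begin{theorem}[Upper bound for $k$ identities]\label{thm:rough}
Let $d\in\{2,3\}$, $0<s<1$ and $k\ge k_0(d,s)$. Let $\mu\in\Acal_s$ satisfy $r_j(\mu)\le\delta$ for $j\le k$. Then there is a
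statistical solution $\nu$ on $\Ball_{M_0}$ with $\nu_0=\mu_0$ and
\[
d_{T,2}(\mu,\nu)^2\le C(1+T)\big(k^{-2s/(d+s)}+C_1^k\delta\big).
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:shadow}, with $\epsilon=\varepsilon^2$, to the data of Lemma~\ref{lem:stress}. Then
$\nu_t=\Law\widetilde u(t)$ is a statistical solution with $\nu_0=\mu_0$, and
\[
\int_0^TW_2(\nu_t,\Law v(t))^2\dd t\le C(1+T)\varepsilon^2.
\]
The field $v(t)$ has the law of $Gw$, and $\|u-Gw\|\le\|P_{>K/2}u\|+\|u-w\|$. By \eqref{eq:close} and the definition of
$\Acal_s$, we get $\int_0^TW_2(\mu_t,\Law v(t))^2\dd t\le CT\varepsilon^2$. The triangle inequality completes the proof.
\end{proof}

\begin{corollary}[Sharp rates of identification]\label{cor:sharp}
Fix $d\in\{2,3\}$, $0<s<1$, $A,T>0$ and $M\ge M_0$. For $\mu\in\Acal_s$ let $\mathsf{err}(\mu)$ be the distance, in either
$d_T$ or $d_{T,2}$, from $\mu$ to the set of statistical solutions on $\Ball_M$ with initial law $\mu_0$. As $k\to\infty$ and
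$\delta\to0$,
\begin{align*}
\sup\{\mathsf{err}(\mu):\mu\in\Acal_s,\ r_1(\mu)=\dots=r_k(\mu)=0\}&\asymp k^{-s/(d+s)},\\
\sup\{\mathsf{err}(\mu):\mu\in\Acal_s,\ r_j(\mu)\le\delta\text{ for all }j\}&\asymp\big(\log(1/\delta)\big)^{-s/(d+s)},
\end{align*}
with constants depending on $d,s,A,T,M$. The same holds if the constraint on the initial law is dropped.
\end{corollary}

\begin{proof}
The first line combines Theorems~\ref{thm:lower} and~\ref{thm:rough}. For the lower bound in the second line, use
Theorem~\ref{thm:lower} with $k=\lceil2\log(1/\delta)\rceil$. For the upper bound, use Theorem~\ref{thm:rough} with
$k=\lfloor\log(1/\delta)/(2\log C_1)\rfloor$, so that $C_1^k\delta\le\sqrt\delta$.
\end{proof}

The logarithm is the cost of passing through hierarchy residuals. It is not a limitation of the drift loss, which
gives an algebraic bound when used directly.

\begin{proposition}[Direct use of the drift loss]\label{prop:drift}
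Let $K\ge8$ and $0<s<1$. Let $\yy$ be a random Lipschitz path in $H_K\cap\Ball_1$ whose law curve $\mu$ belongs to $\Acal_s$,
and put $\Lcal_{\mathrm{drift}}=\E\int_0^T\|\dot\yy-P_{\le K}B(\yy)\|^2\dd t$. Then some statistical solution $\nu$ on
$\Ball_{M_0}$ with $\nu_0=\mu_0$ satisfies
\[
d_{T,2}(\mu,\nu)^2\le C(1+T)K^{-2s}+C\,(T\Lcal_{\mathrm{drift}})^{1/2}.
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:shadow} with $\epsilon=K^{-2s}$ and
\[
u_0=\yy(0),\qquad v=G\yy,\qquad F=G(\yy\otimes\yy)+\Rcal G\big(\dot\yy-P_{\le K}B(\yy)\big).
\]
By \eqref{eq:bracket} and \eqref{eq:CET}, the stress integral in \eqref{eq:shadow} has mean at most
$CTK^{-2s}+C(T\Lcal_{\mathrm{drift}})^{1/2}$. The tail bounds give $\E\|u_0-v(0)\|_{-1}\le CK^{-1-s}$ and
$\E\int_0^T\|\yy-v\|^2\dd t\le CTK^{-2s}$.
\end{proof}

\section{Wasserstein stability around classical ensembles}
\label{sec:classical}

This section compares the truncated hierarchy with a classical evolution. The argument is the relative energy
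method~\cite{BDS11}, applied along the paths of Section~\ref{sec:lift}. It uses no convex integration, and it requires no
regularity of the law being tested.

\begin{lemma}[Commutator with a Lipschitz field]\label{lem:com}
Put $\Com(a,f)=a\cdot\nabla Gf-G(a\cdot\nabla f)$. If $U\in H$ and $\|\nabla U\|_\infty\le\Lambda$, then for all $w\in L^2$,
\[
|\ip{\Com(U,U)}w|\le C\Lambda\big(\|w-GU\|^2+\|P_{>K/8}U\|^2\big).
\]
\end{lemma}

\begin{proof}
For divergence-free $a$ we have, as in \cite{DL89},
\[
\Com(a,f)(x)=\int\nabla\Theta_K(h)\cdot\big(a(x)-a(x-h)\big)f(x-h)\dd h.
\]
Thus $\|\Com(a,f)\|\le C\|\nabla a\|_\infty\|f\|$. The definition also gives $\|\Com(a,f)\|\le C\|a\|\,\|\nabla f\|_\infty$.

Split $U=U_1+U_2$ with $U_1=G_{K/4}U$. Then $\|\nabla U_1\|_\infty\le C\Lambda$ and
$\|U-GU\|\le\|U_2\|\le\|P_{>K/8}U\|$. The field $U_1\cdot\nabla U_1$ has spectrum in $\{|m|\le K/2\}$, where $G$ is the
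identity. Hence $\Com(U_1,U_1)=0$, and
\[
\|\Com(U,U)\|\le\|\Com(U,U_2)\|+\|\Com(U_2,U_1)\|\le C\Lambda\|U_2\|.
\]
For the same reason,
\[
\ip{\Com(U,U)}{U_1}=\tri(U,U_1,U-GU)=\tri(U_2,U_1,U-GU),
\]
which is at most $C\Lambda\|U_2\|^2$ in absolute value. Finally, $\|w-U_1\|\le\|w-GU\|+\|U_2\|$.
\end{proof}

\begin{theorem}[Stability of the truncated hierarchy]\label{thm:classical}
Let $d\in\{2,3\}$, $s>0$ and $k\ge k_0(d,s)$. Let $U$ be a random Euler solution in $C^1([0,T]\times D)$, with values in
$\Ball_1$ and with $\|\nabla U\|_\infty\le\Lambda$ almost surely. Assume that its laws $\nu_t$ satisfy
$\Tail_R(\nu_t)\le AR^{-s}$ for all $t$ and all $R\ge1$. Let $\mu$ be a law curve on $\Ball_1$ such that
\[
r_j(\mu)\le\delta\quad\text{for }j\le k,\qquad\int\|u\|^2\dd\mu_t\le\int\|u\|^2\dd\mu_0\quad\text{for a.e.\ }t.
\]
Then for a.e.\ $t\in(0,T)$,
\[
W_2(\mu_t,\nu_t)^2\le Ce^{C\Lambda t}\Big(W_2(\mu_0,\nu_0)^2+k^{-2s/(d+s)}+C_1^k\delta\Big).
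\]
If $s\ge1$, then for any fixed $A,\Lambda,T>0$ the term $k^{-2s/(d+s)}$ cannot be replaced by $o(k^{-2s/(d+s)})$, even when
$\delta=0$.
\end{theorem}

\begin{proof}
\step{Step 1: the coupling.}
Use Proposition~\ref{prop:lift} with the choice \eqref{eq:choice}. Glue $U$ to $(u_0,\yy)$ so that $(u_0,U(0))$ is an optimal
coupling of $\mu_0$ and $\nu_0$. At time zero keep the variables $(u,\kappa,\xi)$ already attached to the path. At a time
$t>0$, draw them from their conditional law given $y=\yy(t)$, independently of everything else. Put
\[
E(t)=\E\|w-GU(t)\|^2=\E_t\|w\|^2-2\,\E\ip{\yy(t)}{GU(t)}+\E\|GU(t)\|^2.
\]
By \eqref{eq:close} and the tail bound on $\nu_t$,
\begin{equation}\label{eq:Ecompare}
E(0)\le C\big(W_2(\mu_0,\nu_0)^2+\varepsilon^2\big),\qquad
W_2(\mu_t,\nu_t)^2+\E\|u-U(t)\|^2\le C\big(E(t)+\varepsilon^2\big).
\end{equation}

\step{Step 2: the two energies.}
The mean energy inequality and \eqref{eq:close} give $\E_t\|w\|^2\le\E_0\|w\|^2+C\varepsilon^2$. Since $U$ conserves energy,
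\[
\E\|GU(t)\|^2\le\E\|U(0)\|^2\le\E\|GU(0)\|^2+\Tail_{K/2}(\nu_0)^2.
\]

\step{Step 3: the cross term.}
By Proposition~\ref{prop:lift}(iii), conditional independence and the equation for $U$,
\begin{align*}
\frac{\mathrm d}{\mathrm dt}\E\ip\yy{GU}&=\E\big[\tri(u,GU,w)-\tri(U,U,Gw)\big]\\
&=\E\big[\tri(u-U,GU,w-GU)+\ip{\Com(U,U)}w\big].
\end{align*}
We have $\|\nabla GU\|_\infty\le C\Lambda$. By Lemma~\ref{lem:com} and \eqref{eq:Ecompare}, the right-hand side is at most
$C\Lambda(E(t)+\varepsilon^2)$ in absolute value. Together with Step~2, this gives for a.e.\ $t$
\[
E(t)\le E(0)+C\varepsilon^2+C\Lambda\int_0^t\big(E(t')+\varepsilon^2\big)\dd t'.
\]
Gr\"onwall's lemma and \eqref{eq:Ecompare} prove the estimate.

\step{Step 4: sharpness.}
Take $\mu$ and $U$ from Theorem~\ref{thm:lower}(iii). All hypotheses hold with $\delta=0$, and $W_2(\mu_0,\nu_0)$ decays faster
than any power of $k$. The laws of $U$ form a statistical solution, so Theorem~\ref{thm:lower}(ii) gives
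$\esssup_tW_2(\mu_t,\nu_t)\ge ck^{-s/(d+s)}$.
\end{proof}

\section{Conclusion}

For laws with bounded support and structure-function exponent $s\in(0,1)$, the identification theorem of \cite{Arm26} can be
made quantitative, and the best rates are $k^{-s/(d+s)}$ in the number of levels and $(\log(1/\delta))^{-s/(d+s)}$ in the size
of the residuals. The lower bound comes from a frozen law whose incorrect transport of small scales is concealed by
exponentially rare events. For certification, the consequence is that hierarchy residuals discard much of the information
in a drift loss, as a comparison of Corollary~\ref{cor:sharp} with Proposition~\ref{prop:drift} shows.

Three questions remain open. First, the example relies on regularity being imposed in mean square, and the optimal exponent
may be larger under an almost sure bound. Second, we have not determined the optimal rate in Theorem~\ref{thm:classical} when
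$\mu_0=\nu_0$ exactly. Third, we do not know whether the solution in Theorem~\ref{thm:rough} can be chosen to satisfy the mean
energy inequality whenever $\mu$ does.

\begin{thebibliography}{MMRS24}\small

\bibitem[AF84]{AF84} E.~Acerbi and N.~Fusco. Semicontinuity problems in the calculus of variations.
\emph{Arch. Ration. Mech. Anal.} 86 (1984).

\bibitem[AGM03]{AGM03} N.~Alon, O.~Goldreich and Y.~Mansour. Almost $k$-wise independence versus $k$-wise independence.
\emph{Inform. Process. Lett.} 88 (2003).

\bibitem[AGS08]{AGS08} L.~Ambrosio, N.~Gigli and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of
Probability Measures}. 2nd ed., Birkh\"auser, 2008.

\bibitem[Arm26]{Arm26} V.~Armegioiu. Statistical error bounds for generative solvers of chaotic PDEs: Wasserstein stability,
generalization, and turbulence. arXiv:2602.18794 (2026).

\bibitem[BDS11]{BDS11} Y.~Brenier, C.~De~Lellis and L.~Sz\'ekelyhidi~Jr. Weak-strong uniqueness for measure-valued solutions.
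\emph{Comm. Math. Phys.} 305 (2011).

\bibitem[CET94]{CET94} P.~Constantin, W.~E and E.~S.~Titi. Onsager's conjecture on the energy conservation for solutions of
Euler's equation. \emph{Comm. Math. Phys.} 165 (1994).

\bibitem[CF13]{CF13} N.~Crouseilles and E.~Faou. Quasi-periodic solutions of the 2D Euler equation.
\emph{Asymptot. Anal.} 81 (2013).

\bibitem[DS10]{DS10} C.~De~Lellis and L.~Sz\'ekelyhidi~Jr. On admissibility criteria for weak solutions of the Euler equations.
\emph{Arch. Ration. Mech. Anal.} 195 (2010). Numbering as in arXiv:0712.3288.

\bibitem[DL89]{DL89} R.~J.~DiPerna and P.-L.~Lions. Ordinary differential equations, transport theory and Sobolev spaces.
\emph{Invent. Math.} 98 (1989).

\bibitem[EPT23]{EPT23} A.~Enciso, D.~Peralta-Salas and F.~Torres de Lizaur. Quasi-periodic solutions to the incompressible
Euler equations in dimensions two and higher. \emph{J. Differential Equations} 354 (2023).

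\bibitem[FF21]{FF21} K.~Fang and H.~Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information
theory. \emph{Math. Program.} 190 (2021).

\bibitem[FLM17]{FLM17} U.~S.~Fjordholm, S.~Lanthaler and S.~Mishra. Statistical solutions of hyperbolic conservation laws:
foundations. \emph{Arch. Ration. Mech. Anal.} 226 (2017).

\bibitem[FW18]{FW18} U.~S.~Fjordholm and E.~Wiedemann. Statistical solutions and Onsager's conjecture.
\emph{Phys. D} 376--377 (2018).

\bibitem[FE94]{FE94} A.~V.~Fursikov and O.~Yu.~Emanuilov. The rate of convergence of approximations for the closure of the
Friedman--Keller chain in the case of large Reynolds numbers. \emph{Mat. Sb.} 185 (1994).

\bibitem[Gav19]{Gav19} A.~V.~Gavrilov. A steady Euler flow with compact support. \emph{Geom. Funct. Anal.} 29 (2019).

\bibitem[HIKV23]{HIKV23} D.~Henrion, M.~Infusino, S.~Kuhlmann and V.~Vinnikov. Infinite-dimensional moment-SOS hierarchy for
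nonlinear partial differential equations. arXiv:2305.18768 (2023).

\bibitem[Kec95]{Kec95} A.~S.~Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem[KV17]{KV17} W.~Kong and G.~Valiant. Spectrum estimation from samples. \emph{Ann. Statist.} 45 (2017).

\bibitem[LMP21]{LMP21} S.~Lanthaler, S.~Mishra and C.~Par\'es-Pulido. Statistical solutions of the incompressible Euler
equations. \emph{Math. Models Methods Appl. Sci.} 31 (2021).

\bibitem[LNS99]{LNS99} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function.
\emph{Probab. Theory Related Fields} 113 (1999).

\bibitem[MMRS24]{MMRS24} C.~Musco, C.~Musco, L.~Rosenblatt and A.~V.~Singh. Sharper bounds for Chebyshev moment matching, with
applications. arXiv:2408.12385 (2024).

\bibitem[NS64]{NS64} D.~J.~Newman and H.~S.~Shapiro. Jackson's theorem in higher dimensions. In \emph{On Approximation Theory},
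Birkh\"auser, 1964.

\bibitem[Riv90]{Riv90} T.~J.~Rivlin. \emph{Chebyshev Polynomials}. 2nd ed., Wiley, 1990.

\bibitem[STL24]{STL24} C.~Schlosser, M.~Tacchi and A.~Lazarev. Convergence rates for the moment-SoS hierarchy.
Preprint hal-04430952 (2024).

\bibitem[SW12]{SW12} L.~Sz\'ekelyhidi~Jr. and E.~Wiedemann. Young measures generated by ideal incompressible fluid flows.
\emph{Arch. Ration. Mech. Anal.} 206 (2012).

\bibitem[VF88]{VF88} M.~I.~Vishik and A.~V.~Fursikov. \emph{Mathematical Problems of Statistical Hydromechanics}. Kluwer, 1988.

\bibitem[Wie11]{Wie11} E.~Wiedemann. Existence of weak solutions for the incompressible Euler equations.
\emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 28 (2011).

\end{thebibliography}
\end{document}
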